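# Boundary Estimation in Sensor Networks: A Proof by Merging Four Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Nowak and Mitra showed that a pruned quadtree, computed by $n$ sensors on a lattice with Gaussian noise, estimates a bounded piecewise constant field with mean-squared error $O(\sqrt{\log n/n})$ while communicating $O(\sqrt n)$ values on average. Their assumption is that the boundary meets $O(m)$ of the squares of side $1/m$. This paper gives a short, self-contained proof of that result, with the original penalty and explicit constants, for both the unquantized estimator and the estimator with quantization step $O(n^{-1/4})$. Merging four sibling leaves shows that, with high probability, pruning leaves no split outside a fixed set of $O(\sqrt n)$ squares. The accuracy and energy bounds both follow from this fact. No partitions are counted, and the only tail bound used is for a chi-square variable with three degrees of freedom.

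## 1 Introduction

A sensor network that monitors a field made of homogeneous regions must locate the boundary between them, and must do so with little communication. Nowak and Mitra [11] proposed fitting a piecewise constant model on a recursive dyadic partition, with a penalty of $\frac43\sigma^2\log n$ per leaf, where $\sigma^2$ is the noise variance. Their main result is that, for boundaries of box-counting dimension one, the mean-squared error (MSE) is $O(\sqrt{\log n/n})$ and the expected communication is $O(\sqrt n)$ values. Up to logarithmic factors, this is the trade-off

$$\text{MSE}\sim\frac1{\text{Energy}}.$$

Their analysis has two separate parts. For accuracy, they count partitions, verify a Kraft inequality, and invoke a risk bound for penalized likelihood [7, 10]. For energy, they sum over partitions a second time, using a concentration inequality for chi-square variables of growing dimension [9].

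We replace both parts by one observation. If an optimal partition splits a homogeneous square, then somewhere inside that square it has four sibling leaves that it declined to merge. This requires four noise averages to be unusually far apart. There are fewer than $n/3$ places where that can happen, and with high probability it happens nowhere. The partition is then a pruning of one fixed tree with $O(\sqrt n)$ leaves, which bounds the energy. The estimate and the true field then also lie in one fixed linear space of dimension $O(\sqrt n)$, so the accuracy follows from an ordinary least squares calculation. Quantization only requires adding the largest squares to the fixed tree.

The results are Theorems 1 and 2. They cover every penalty allowed in [11], and their proofs cite no other theorem. The general risk bound that [11] quotes from [7], which applies to arbitrary fields, is neither used nor reproved.

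### 1.1 Related Work

The estimator is a version of Donoho's dyadic CART [5], computed by the pruning method of Breiman et al. [2]. The analyses known to us go through oracle inequalities, which control the noise on all candidate partitions at once [3, 5, 7, 16]. The most elementary are those of Chatterjee and Goswami [3] and of Demaret et al. [4]. The first requires a penalty equal to a sufficiently large multiple of $\sigma^2\log n$. The second bounds the noise one cell at a time, as we do, but requires a penalty above $2\sigma^2\log n$ per cell, which excludes the choice in [11]. The energy claims need a further argument in either case. Padilla, Yu and Rinaldo [12] bound the size of the dyadic CART partition with high probability, again for a sufficiently large penalty. These results apply to more general signals or partitions than ours. Our simplification comes from using the exact homogeneity of the field away from its boundary.

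The ingredients of our argument have precedents:

- The statistic $w(Q)$ below is the energy of three Haar coefficients. The link between pruning and Haar expansions is due to Donoho [5].
- A threshold that pure noise rarely crosses is the idea of Donoho and Johnstone [6]. Xu, Cai and Tan [15] use it to analyze stopping rules for greedy CART.
- Charging a node to a large descendant appears in Autin's analysis of tree thresholding [1].
- Merging adjacent pieces to exclude false detections is familiar in change-point analysis [14].
- Excluding false variables and then working in the true subspace is standard in sparse regression [13].

Nowak and Mitra also use a chi-square comparison for homogeneous fields, but they compare the one-leaf model with every other partition. The contribution here is to show that a single four-leaf comparison yields their whole result, including the quantized case.

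## 2 Problem Formulation and Approach

Let $n=4^J$ sensors, $J\ge1$, form a regular lattice in the unit square. They observe

$$x=\theta^*+z\in\mathbb R^n,$$

where the entries of $z$ are independent $\mathcal N(0,\sigma^2)$. Norms are Euclidean and logarithms are natural.

A dyadic square $Q$ of depth $i\in\{0,\dots,J\}$ has side $2^{-i}$ and contains $|Q|=n/4^i$ sensors. Each of the $(n-1)/3$ squares of depth less than $J$ can be *split* into four children. A recursive dyadic partition (RDP) is obtained by successive splits, and an RDP with $s$ splits has $1+3s$ leaves.

**The field.** Call $Q$ a *boundary square* if $\theta^*$ is not constant on it. We assume that the entries of $\theta^*$ lie in $[-R,R]$ and that, for some $C\ge1$,

$$\text{there are at most } C2^i \text{ boundary squares of depth } i,\qquad 0\le i\le J. \tag{1}$$

This is the box-counting hypothesis in the form used in [11, Section 7.3]. It holds for homogeneous regions separated by a Lipschitz curve.

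**The estimator.** A *model* $\theta$ is an RDP together with a value from a set $V$ on each leaf. Its number of leaves is $|\theta|$. We treat two choices of $V$ together.

- *Unquantized:* $V=\mathbb R$, and we put $\delta=0$. This is estimator (2) of [11].
- *Quantized:* $V$ is a finite nonempty subset of $[-R,R]$ that cuts this range into intervals of length at most $\delta$. This is estimator (4) of [11], where about $n^{1/4}$ levels are used, so that $\delta=O(n^{-1/4})$.

The estimator is any measurable choice of

$$\hat\theta\in\arg\min_\theta\ \|x-\theta\|^2+\lambda|\theta|,\qquad \lambda=2\gamma\sigma^2\log n,\qquad \gamma\ge\tfrac7{12}. \tag{2}$$

In [11] the requirement is $\gamma>7/12$, and the value used is $2/3$. The network solves (2) from the bottom up. The clusterhead of each dyadic square finds an *optimal model on that square*, meaning a minimizer of the same criterion for the data in the square, and passes it to its parent.

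**The approach.** Let $B$ be the set of squares of depth less than $J$ that are boundary squares or satisfy $|Q|\delta^2>4\sigma^2$. This set is not random, and it contains the ancestors of each of its members. It is therefore the set of splits of an RDP.

By (1), there are at most $C(\sqrt n-1)$ boundary squares. The other members of $B$ have depths with $4^i<n\delta^2/(4\sigma^2)$, so there are at most $n\delta^2/(3\sigma^2)$ of them. The number of leaves of this RDP thus satisfies

$$1+3|B|\le D:=3C\sqrt n+n\delta^2/\sigma^2. \tag{3}$$

Note that $D=O(\sqrt n)$ when $\delta=O(n^{-1/4})$.

For a square $Q$ of depth less than $J$, let $a_1,\dots,a_4$ be the averages of $x$ over its children, let $a$ be their mean, and set

$$w(Q)=\frac{|Q|}4\sum_{r=1}^4(a_r-a)^2 .$$

Call $Q$ *noisy* if $Q\notin B$ and $w(Q)\ge3\lambda-\sigma^2$. Let $N$ be the number of noisy squares.

**Lemma 1.** *Every square split by an optimal model, on any dyadic square, either belongs to $B$ or contains a noisy square (possibly itself).*

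**Lemma 2.** $E[N]\le10/\sqrt n$.

Each lemma takes a few lines to prove; see Sections 6.1 and 6.2.

## 3 Upper Bounds on Achievable Accuracy

**Theorem 1.** *Under the assumptions of Section 2, for either choice of $V$,*

$$\frac1nE\|\hat\theta-\theta^*\|^2\le C(16R^2+12\gamma\sigma^2)\sqrt{\frac{\log n}n}+\frac{(12C+48)\sigma^2}{\sqrt n}+6\delta^2 .$$

*In particular, for fixed $C,R,\sigma,\gamma$ and $\delta=O(n^{-1/4})$, the MSE is $O(\sqrt{\log n/n})$.*

*Proof.* Let $L$ be the space of vectors that are constant on the leaves of the RDP with splits $B$, and let $\Pi$ be the orthogonal projection onto $L$. Then $\dim L\le D$ and $\theta^*\in L$. If $N=0$, Lemma 1 gives $\hat\theta\in L$ as well.

Put $u=\hat\theta-\theta^*$. Let $Z=\|\Pi z\|^2$ if $N=0$, and $Z=\|z\|^2$ otherwise. In both cases the Cauchy–Schwarz inequality gives

$$2\langle z,u\rangle\le2\sqrt Z\,\|u\|\le\tfrac12\|u\|^2+2Z .$$

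For any fixed model $\theta$, expanding the squares in (2) gives

$$\|u\|^2\le\|\theta-\theta^*\|^2+\lambda|\theta|+2\langle z,u\rangle-2\langle z,\theta-\theta^*\rangle .$$

The last term has mean zero. Combining the two displays, we obtain

$$E\|u\|^2\le2\|\theta-\theta^*\|^2+2\lambda|\theta|+4E[Z]. \tag{4}$$

Finally,

$$Z\le\|\Pi z\|^2+n\sigma^2N+\big|\,\|z\|^2-n\sigma^2\big| .$$

Since $\|z\|^2$ has mean $n\sigma^2$ and variance $2n\sigma^4$, Lemma 2 yields

$$E[Z]\le\sigma^2\big(D+10\sqrt n+\sqrt{2n}\big)\le\sigma^2(D+12\sqrt n). \tag{5}$$

Section 6.3 constructs a model with

$$\|\theta-\theta^*\|^2\le8CR^2\sqrt{n\log n}+n\delta^2,\qquad |\theta|\le3C\sqrt{n/\log n}. \tag{6}$$

Substituting (3), (5) and (6) into (4) and dividing by $n$ proves the theorem. ∎

The rate is within a factor $\sqrt{\log n}$ of the best possible, a classical fact [8] that is easy to see here. Fix one row of sensors. Let $\theta^*$ equal $R>0$ above the row and $-R$ below it, and give it independent, equally likely values $\pm R$ on the row. Every such field satisfies (1) with $C=1$, and is realized by a Lipschitz boundary weaving through the row. Each of the $\sqrt n$ signs affects only one measurement, so it contributes a Bayes risk $c(R,\sigma)>0$. Every estimator therefore has worst-case MSE at least $c(R,\sigma)/\sqrt n$.

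## 4 Accuracy-Energy Trade-off

We use the energy accounting of [11]. For $0\le j\le J$, let $n_j$ be the total number of leaves in the optimal models on the $n/4^j$ squares of side $2^j/\sqrt n$. The out-of-network cost is proportional to $n_J=|\hat\theta|$. With $k$ bits per transmitted value, the in-network cost in bit-meters is

$$\mathcal E=k\sum_{j=0}^{J-1}n_j\,\frac{2^j}{\sqrt n}.$$

As in [11], the word length $k$ is carried as a factor. It contributes a logarithm if $k$ is taken proportional to $\log n$.

**Theorem 2.** *Under the assumptions of Section 2, for either choice of $V$,*

$$E|\hat\theta|\le D+15,\qquad E[\mathcal E]\le k\,(D+2\sqrt n+15).$$

*For fixed $C,\sigma$ and $\delta=O(n^{-1/4})$, these bounds are $O(\sqrt n)$ and $O(k\sqrt n)$. If the field is constant and $V=\mathbb R$, then*

$$E|\hat\theta|\le1+\frac{30J}{\sqrt n}\longrightarrow1,\qquad E[\mathcal E]\le k\,(2\sqrt n+15).$$

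The proof occupies the next two subsections.

### 4.1 Out-of-network Communication Cost

A noisy square is contained in at most $J$ squares that can be split. The optimal models at a given scale live on disjoint squares, so by Lemma 1 they make at most $|B|+JN$ splits in total. Each split adds three leaves. Lemma 2 now gives

$$E[n_j]\le\frac n{4^j}+3|B|+\frac{30J}{\sqrt n},\qquad 0\le j\le J. \tag{7}$$

The last term is at most $15$, because $J/2^J\le1/2$. Taking $j=J$ and using (3) gives $E|\hat\theta|\le D+15$.

If the field is constant and $V=\mathbb R$, then $B$ is empty and (7) gives $E|\hat\theta|\le1+30J/\sqrt n$. For $n\ge270$ this is less than $6$, compared with the bound $11$ in [11]. The limit $E|\hat\theta|\to1$ is proved in [11, Section 7.4] for the unquantized estimator, and Section 6.4 shows that this restriction cannot be dropped.

### 4.2 In-network Communication Cost

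Multiply (7) by $k2^j/\sqrt n$ and sum over $j<J$. Since $\sum_{j<J}2^{-j}<2$ and $\sum_{j<J}2^j<\sqrt n$,

$$E[\mathcal E]\le k\,\big(2\sqrt n+3|B|+15\big).$$

The remaining claims follow from (3), and from $B=\emptyset$ in the constant, unquantized case. ∎

## 5 Conclusions

For piecewise constant fields satisfying (1), the accuracy and the communication cost of the pruned quadtree have a common explanation: with high probability, the tree stays inside a fixed tree with $O(\sqrt n)$ leaves. Establishing this takes one comparison among four sibling leaves. The proof does not extend as written to fields that vary smoothly within regions, for which the oracle inequalities of [3, 5, 7] remain the natural tool.

## 6 Appendix

### 6.1 Merging Four Leaves: Proof of Lemma 1

Suppose that an optimal model splits a square outside $B$, and let $Q$ be a smallest split square contained in that square. Then $Q\notin B$, and its four children are leaves, with values $v_1,\dots,v_4$. We show that $Q$ is noisy.

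Let $\bar v$ be the mean of the $v_r$, and let $v$ be a point of $V$ nearest to $a$. Merge the four leaves into one leaf with value $v$. This lowers the penalty by $3\lambda$, so by optimality it raises the squared error by at least $3\lambda$:

$$3\lambda\le\frac{|Q|}4\sum_{r=1}^4\big[(a_r-v)^2-(a_r-v_r)^2\big]\le w(Q)+|Q|\big[(a-v)^2-(a-\bar v)^2\big].$$

The second step uses the identity $\sum_r(a_r-v)^2=\sum_r(a_r-a)^2+4(a-v)^2$ and the inequality $\sum_r(a_r-v_r)^2\ge4(a-\bar v)^2$.

The last bracket is at most $\delta^2/4$. Indeed, if $a$ lies in the convex hull of $V$, then $|a-v|\le\delta/2$. Otherwise $v$ is the point of that hull nearest to $a$, so $|a-v|\le|a-\bar v|$.

Since $Q\notin B$, we have $|Q|\delta^2/4\le\sigma^2$. Hence $w(Q)\ge3\lambda-\sigma^2$. ∎

### 6.2 Number of Noisy Squares: Proof of Lemma 2

Let $Q\notin B$ have depth less than $J$. The field is constant on $Q$, so $a_1,\dots,a_4$ are independent normal variables with a common mean and variance $4\sigma^2/|Q|$. Thus $W=w(Q)/\sigma^2$ is chi-square with three degrees of freedom, and $E[e^{3W/7}]=(1-6/7)^{-3/2}=7^{3/2}$.

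Since $3\lambda\ge\frac72\sigma^2\log n$, Markov's inequality gives

$$\Pr(Q\text{ is noisy})\le\Pr\big(W\ge\tfrac72\log n-1\big)\le7^{3/2}e^{3/7}n^{-3/2}<30\,n^{-3/2}.$$

Summing over fewer than $n/3$ squares proves the lemma. ∎

### 6.3 Rate of MSE Decay: Proof of (6)

We use the usual staircase approximation, as in [11]. Choose $m=2^i$ with $\frac12\sqrt{n/\log n}<m\le\sqrt{n/\log n}$, so that $0\le i\le J$. Split exactly the boundary squares of depth less than $i$. By (1), the resulting RDP has at most $1+3C(m-1)\le3Cm$ leaves.

On each leaf, pick one sensor and assign a value in $V\cap[-R,R]$ within $\delta$ of the true value at that sensor. The error is at most $\delta$ on every leaf where the field is constant. The other leaves are boundary squares of depth $i$. Together they contain at most $Cm\cdot n/m^2$ sensors, and the error on them is at most $2R$. Therefore

$$\|\theta-\theta^*\|^2\le4CR^2n/m+n\delta^2\le8CR^2\sqrt{n\log n}+n\delta^2 .\qquad∎$$

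### 6.4 Quantization on a Homogeneous Field

This example is not needed for the theorems. It shows why the last part of Theorem 2 assumes $V=\mathbb R$.

Fix $\gamma$, let $\theta^*=0$, and suppose that $\pm\delta/2$ are adjacent levels of $V$, with $\delta\asymp n^{-1/4}$. Let $S_1,\dots,S_4$ be the sums of the data over the four quadrants. With probability tending to one, the best one-leaf model has value $\pm\delta/2$. Choosing the sign separately on each quadrant then reduces the squared error by

$$\delta\Big(\sum_r|S_r|-\Big|\sum_rS_r\Big|\Big).$$

This is $\delta\sqrt n$ times a random variable whose law does not depend on $n$ and which is positive with probability $7/8$. Since $\delta\sqrt n\asymp n^{1/4}$ grows faster than $\lambda$, we get $\liminf_n\Pr(|\hat\theta|>1)\ge7/8$.
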